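# Disturbance Rejection Limits of Euler-Lagrangian Systems with Joint-Wise Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent feasibility analysis of prescribed-time control measures the disturbance rejection capability of an Euler-Lagrangian (EL) system by the Euclidean norm of its torque limits, as if the motors could pool their authority. This study determines how far such pooling is possible for systems with $n\ge2$ joints, no gravity or friction, and disturbances bounded in Euclidean norm. Let $r$ be the weakest torque limit and $R$ half the diagonal of the input box. The supremum of the capability over all inertia matrices and causal controllers is exactly $R$. From suitable moving initial states, it is approached even by a scalar inertia arbitrarily close to a constant, provided the Coriolis bound is large. For symmetric limits and a small position tolerance, the largest possible excess over $r$ is determined up to factors depending only on $n$ and the ratio of the inertia bounds. In particular, for $n$ identical symmetric motors the best capability is exactly $r$ when the Coriolis bound is below an explicit threshold, and it tends to $\sqrt n\,r$ as that bound grows. The constructions use designed plants and model-based feedback. The impossibility results hold for all causal controllers.

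## 1 Introduction

The motors of a robot are limited joint by joint, whereas a disturbance is usually described by a single norm bound. A disturbance can therefore concentrate its whole strength on the weakest joint. If the inertia is constant and no other forces act, nothing can then stop the momentum of that joint from growing. If the inertia depends on the configuration, motion of the other joints produces Coriolis and centrifugal forces on the weak one. A controller might use these forces to transfer authority between joints.

The question arises from the study of Kashyap, Jagtap and Keshavan [1] on prescribed-time prescribed-bound (PTPB) convergence under state and input constraints. For inputs in a box $[u^-,u^+]$, Theorem 1 of [1] estimates the largest tolerable disturbance as

$$u^*-u_{\min},\qquad u^*=\min\{\|u^-\|,\|u^+\|\},\tag{1}$$

where $u_{\min}$ is reserved for the motion and includes a Coriolis term. Thus (1) pools all the motors and treats the Coriolis forces purely as a cost. We show that (1) is not a valid guarantee in general. For symmetric limits and no friction, however, $u^*$ is exactly the best value that an EL system can approach, and the Coriolis forces are what make this possible.

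### 1.1 Background

Feasibility conditions for saturated control are usually sufficient conditions for a particular design, as in funnel control [2]. Among the successors of [1], the study [3] gives componentwise conditions for unknown EL systems, and [4] measures authority by the weakest limit. Neither determines what other controllers could reject. The converse results of [5] concern the gains needed for prescribed-time regulation.

For linear systems, Hájek's duality [6] and the resilience theory of Bouvier and Ornik [7] work with the control that remains after the adversarial input has been cancelled. Above the weakest limit, such instantaneous cancellation is impossible. This is the range studied here.

The closest mechanism is vibrational control, in which oscillating some coordinates generates mean forces on others [8], [9]. These studies use large oscillatory inputs or prescribe the oscillating coordinates directly. We borrow this mechanism in Section 4.1, where the oscillation must be paid for from a fixed torque budget that the disturbance also attacks. Section 4.2 borrows parallel frames [10] and the Courant–Snyder description of Hill's equation [11]. All three designs are verified by standard robust invariance arguments [12]. Table 1 summarizes the comparison.

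**Table 1.** Qualitative comparison with related studies.

| Study | Systems | Type of result | Measure of authority |
|---|---|---|---|
| [1] | EL | feasibility estimate | norm of the limits |
| [3], [4] | EL | sufficient condition | each limit, or the weakest |
| [6], [7] | linear | reachability against an adversary | input left after cancellation |
| [8], [9] | mechanical | stabilization by oscillation | no fixed torque limit |
| This study | EL | bounds for all controllers, with matching examples | weakest limit up to half-diagonal |

### 1.2 Contributions

Let $r$ be the weakest limit and $R=\|u^+-u^-\|/2$. Let $\epsilon$ and $\nu$ be the position and velocity tolerances, $\underline M<\overline M$ the inertia bounds, and $\overline C$ the Coriolis bound. Put $\kappa=\overline M/\underline M$ and $\rho=\overline C\epsilon/\underline M$. For $n\ge 2$ joints without gravity or friction, the contributions are as follows.

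1. No plant and controller can reject a disturbance level above $R$. For every input box, each level below $R$ is rejected from a neighbourhood of rest by some plant, whose inertia may be ill-conditioned (Theorems 1 and 4).
2. For every fixed $\kappa>1$, a scalar inertia approaches $R$ when $\rho$ and $\overline C\nu^2/R$ are large. This holds from an open set of moving initial states (Theorem 3).
3. For symmetric limits with strongest limit $s$, and for $\rho\le1/(32n\kappa)$, the largest possible excess over $r$ has order $\min\{\overline C\nu^2,\rho(s-r)\}$. The constants depend only on $n$ and $\kappa$. Identical motors cannot pool at all in this range (Theorems 1 and 2).

To our knowledge, these limits have not been determined before. Section 2 formulates the problem, Section 3 gives the impossibility results, and Section 4 gives the constructions. Section 5 combines them, and Section 6 concludes.

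## 2 Problem Formulation

### 2.1 Preliminaries

*Notations*: Vector norms are Euclidean, matrix norms are the induced ones, and $e_1,\dots,e_n$ are the coordinate vectors. All signals are measurable, and $n\ge2$.

Consider the EL system

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d=u.$$

Here $M$ is smooth and symmetric on $\mathbb R^n$, $G$ is $C^1$, and $F$ is locally Lipschitz. The Coriolis matrix is $C_{ij}=\frac12\sum_k(\partial_kM_{ij}+\partial_jM_{ik}-\partial_iM_{jk})\dot q_k$. We use the bounds of [1].

**Property 1.** $0<\underline MI\le M\le\overline MI$, $\ \|C\|\le\overline C\|\dot q\|$, $\ \|G\|\le\overline G$, and $\|F\|\le\overline F\|\dot q\|$.

Since $\dot M=C+C^\top$, the momentum $p=M\dot q$ satisfies

$$\dot q=M^{-1}p,\qquad \dot p=C^\top\dot q-G-F+f,\qquad f=u-d.\tag{2}$$

Moreover, $C^\top\dot q=-\nabla_q(\frac12p^\top M^{-1}p)$.

For a scalar inertia $M=m(q)I$, we have $2C=(\nabla m\cdot\dot q)I+\dot q\nabla m^\top-\nabla m\,\dot q^\top$. This is a multiple of the identity plus a skew-symmetric matrix of norm $\|\dot q\wedge\nabla m\|$. Hence

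$$\|C\|=\tfrac12\|\nabla m\|\,\|\dot q\|.\tag{3}$$

The input lies in $\mathcal U=\prod_i[u_i^-,u_i^+]$, where $u_i^-<0<u_i^+$. Define

$$r=\min_i\min\{u_i^+,-u_i^-\},\quad R=\tfrac12\|u^+-u^-\|,\quad u_c=\tfrac12(u^++u^-),\quad a=\frac{u^+-u^-}{2R}.$$

Then $\|u_c\|\le R$, and $\mathcal U$ contains the diagonal $u_c+[-R,R]a$. The limits are *symmetric* if $u^-=-u^+$. In that case we put $s=\max_iu_i^+$.

The set point is the origin. For $\epsilon,\nu>0$, the target set is

$$\mathcal K=\{(q,\dot q):\|q\|\le\epsilon,\ \|\dot q\|\le\nu\}.$$

A *controller* maps disturbance signals to $\mathcal U$-valued input signals causally: disturbances that agree up to time $t$ give inputs that agree up to time $t$. It may depend on the plant and the initial state. This includes every well-posed deterministic feedback, even one that measures the current disturbance.

**Definition 1.** A level $\overline d$ is *rejected* from an initial state if there are a controller and a finite $T$ such that the state lies in $\mathcal K$ for all $t\ge T$ whenever $\|d(\cdot)\|\le\overline d$. The *capability* of a plant is the supremum of the levels rejected from at least one initial state.

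**Definition 2.** A level is *held* from a set $\mathcal B$ if it is rejected from every point of $\mathcal B$ with $T=0$, by a feedback that uses only recorded states and inputs and whose output is continuous in time.

**Remark 1.** The impossibility results use the weak Definition 1, and the constructions satisfy the strong Definition 2. Holding from a neighbourhood of rest gives robust local PTPB convergence to any ball containing $\mathcal K$, for every prescribed time, by dynamic feedback.

**Lemma 1.** *Let a solution of (2) under a force $f$ stay in a compact set $\mathcal N$ on $[0,P]$. There are $c,\delta_0>0$, depending only on the plant, $\mathcal N$ and $P$, with the following property. If $\|\int_0^t(\tilde f-f)\|\le\delta\le\delta_0$ for all $t\le P$, then the solution from the same state under $\tilde f$ stays within $c\delta$ of the first.*

**Lemma 2.** *Let $\mathcal B$, $\mathcal B'\subset\operatorname{int}\mathcal B$ and $\mathcal K'\subset\operatorname{int}\mathcal K$ be compact. Fix $P>0$ and a matrix $H$. Suppose that for each initial state in $\mathcal B$ there is a signal $v$ such that, whenever $\|d(\cdot)\|\le\overline d$, the command $u^\circ(t)=Hd(t)+v(t)$ lies in $\mathcal U$, keeps the state in $\mathcal K'$ on $[0,P]$, and brings it into $\mathcal B'$ at time $P$. Then $\overline d$ is held from $\mathcal B$.*

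Both lemmas are proved in Appendix A.1.

### 2.2 Problem Statement

Fix $\mathcal U$, $\mathcal K$, $0<\underline M<\overline M$ and $\overline C>0$. Let $D^*$ be the supremum of the capability over all plants with $G=F=0$ that satisfy Property 1 with these constants. Write

$$\kappa=\overline M/\underline M,\qquad \rho=\overline C\epsilon/\underline M,\qquad m_0=(\underline M+\overline M)/2.$$

**Problem 1.** Determine how far $D^*$ can exceed $r$, and whether it can approach the pooled authority in (1).

## 3 Feasibility Analysis

This section gives conditions that no controller can evade, whatever the settling time.

**Theorem 1.** *Suppose that a plant with Property 1 rejects the level $\overline d$ from some initial state.*

*(a) Then*

$$\overline d\le\min\{\,r+\overline G+\overline F\nu+\overline C\nu^2,\ \ R+\overline F\nu\,\}.\tag{4}$$

*(b) If also $G=F=0$, the limits are symmetric, and $\rho\le1/(32n\kappa)$, then*

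$$\overline d\le r+\min\{\overline C\nu^2,\ 32n\kappa\rho\,(s-r)\}.\tag{5}$$

The proof is in Appendix A.2.

**Remark 2.** The first bound in (4) is a momentum balance. The second follows from Liouville's theorem and involves neither inertia nor gravity. Bound (5) reflects the cost of braking. A joint must move to help another joint, and the disturbance can then switch to the moving joint. Only its authority in excess of the disturbance, together with the Coriolis forces, is available to stop it within $\epsilon$.

## 4 Inertia and Control Design

This section constructs plants and feedback laws that match Theorem 1. Throughout, $G=F=0$.

### 4.1 Transfer of Authority by Oscillation

The strongest joint shuttles in one of several zones. Each zone produces a different centrifugal force on the remaining joints, and the feedback selects the zone.

**Theorem 2.** *For $n\ge2$, $\kappa>1$ and $\theta\in(0,1)$, there is $k=k(n,\kappa,\theta)>0$ such that, for symmetric limits,*

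$$D^*\ge r+\theta\min\{\overline C\nu^2,\ k\min\{\rho,1\}(s-r)\}.\tag{6}$$

*Every level below the right-hand side is held from a neighbourhood of rest by a plant with scalar inertia that satisfies the given bounds.*

*Proof*: Given a period $P$, let $h_1,h_2$ be polynomials with $h_1(0)=h_2'(0)=1$ and $h_1'(0)=h_2(0)=0$ that vanish with their first derivatives at $P$. The time-based generators used in [1] are an example.

If $s=r$ and $\overline d<r$, take $M=m_0I$ and $u^\circ=d+m_0(h_1''q(0)+h_2''\dot q(0))$. Lemma 2 applies on a small ball around rest. Assume from now on that $s>r$.

*Step 1: a reduced system.* With $X\in\mathbb R$, $Y\in\mathbb R^{n-1}$ and input $A$, consider

$$X'=\Pi,\quad \Pi'=A,\quad Y'=V,\quad V'=b(X)\Pi^2+w,\qquad\|w\|\le\theta.\tag{7}$$

Put $\delta=(1-\theta)/2$. Choose $b_1,\dots,b_N$ in the open unit ball so that the interior of their convex hull contains the closed ball of radius $\theta+\delta$. Let $b$ be smooth and compactly supported, with $\max\|b\|<1$ and $b=b_i$ on $[2i,2i+1]$.

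Choose smooth motions $X_i$ on a common interval $[0,P]$ that start and end at rest at $0$ and satisfy $|X_i'|<1$. Each travels to $[2i,2i+1]$, shuttles there at nearly unit speed with short reversals, and returns. For long $P$, the mean force $P^{-1}\int_0^Pb(X_i)X_i'^2$ can be made arbitrarily close to $b_i$.

For an initial state with $\|(X,\Pi)\|\le\beta$, use the corrected motions $X_i+h_1X(0)+h_2\Pi(0)$. They end at rest at $0$. For small $\beta$, their speeds are uniformly below $1$, and the convex hull of their mean forces $\bar b_i$ still contains the ball of radius $\theta+\delta$.

Define $\chi=V+\lambda Y$, where $S=5P/\delta$ and $\lambda=\delta/(6S+2P)$. Let

$$\mathcal B=\{\|(X,\Pi)\|\le\beta,\ \ \|\chi\|\le S,\ \ \|Y\|\le2S/\lambda\}.$$

From a state in $\mathcal B$, select a corrected motion with $\bar b_i\cdot\chi\le-(\theta+\delta)\|\chi\|$. A superscript $+$ denotes the value at time $P$.

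Initially $\|V\|\le3S$, and $\|V'\|\le2$ throughout. Thus $Y^+=Y+PV+E$ with $\|E\|\le P^2$, and $\lambda\|Y^+-Y\|\le\delta P/2$. It follows that

$$\|\chi^+-\chi\|\le2P,\qquad(\chi^+-\chi)\cdot\chi\le-\tfrac12\delta P\|\chi\|.$$

Using convexity in $\|\chi\|\in[0,S]$ for the first line, we obtain

$$\begin{aligned}\|\chi^+\|^2&\le\|\chi\|^2-\delta P\|\chi\|+4P^2\le S^2-P^2,\\ \|Y^+\|&\le(1-\lambda P)\|Y\|+PS+P^2\le2S/\lambda-P(S-P).\end{aligned}$$

So $\mathcal B$ is mapped into a compact subset of its interior. Let $A_0\ge1$ bound both $|A|$ and $|X|+\|Y\|+1$ along all these motions. All choices so far depend only on $n$ and $\theta$.

*Step 2: the plant.* Write $q=(x,y)$, where $x$ is a joint with limit $s$. Let $\psi:\mathbb R^{n-1}\to\mathbb R^{n-1}$ be smooth and bounded, with $\|D\psi\|\le1$ and $\psi(Y)=Y$ for $\|Y\|\le A_0$. For a small parameter $\eta>0$, set

$$\ell=\eta m_0/\overline C,\qquad x=\ell X,\qquad y=\ell\eta Y,\qquad m=m_0\big(1+2\eta^2b(X)\cdot\psi(Y)\big).$$

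Then $\frac12\nabla_ym=\overline C\,D\psi^\top b$ and $\frac12\partial_xm=\overline C\eta\,b'\cdot\psi$. By (3), the inertia $mI$ satisfies the given bounds when $\eta$ is small.

For a speed $\sigma>0$, use the time unit $\ell/\sigma$ and write $p=m_0\sigma(\Pi,\eta V)$. Equation (2) reads $\dot p=\frac12\nabla m\|\dot q\|^2+f$. Near the motions of Step 1 it becomes (7), up to terms $O(\eta^2)$ that do not depend on $\sigma$, with

$$A=\frac{\eta f_x}{\overline C\sigma^2},\qquad w=\frac{f_y}{\overline C\sigma^2}.$$

Hence there is $\eta_0(n,\kappa,\theta)\in(0,1]$ such that the following hold for $\eta\le\eta_0$. The plant satisfies the given bounds. The same signals $A$ map $\mathcal B$ into a compact subset of its interior. Along the way, $\|q\|<\ell A_0$ and $\|\dot q\|<\sigma$ with uniform margins.

*Step 3: the torque budget.* Choose

$$\eta=\frac{\eta_0\min\{\rho,1\}}{\kappa A_0},\qquad\overline C\sigma^2=\min\Big\{\overline C\nu^2,\frac{\eta(s-r)}{2A_0}\Big\},\qquad\overline d=r+\theta\overline C\sigma^2.$$

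Then $\ell A_0\le\epsilon$ and $\sigma\le\nu$. The required force satisfies $|f_x|\le(s-r)/2$, and $\overline d\le(s+r)/2$. Therefore the command

$$u_x^\circ=d_x+f_x,\qquad u_y^\circ=(r/\overline d)\,d_y$$

lies in $\mathcal U$. It leaves $\|f_y\|\le\overline d-r$, which is the condition $\|w\|\le\theta$. Lemma 2 now gives (6) with $k=\eta_0/(2\kappa A_0^2)$. ∎

### 4.2 Full Pooling with a Nearly Constant Inertia

To approach $R$, the controller uses only the diagonal of the input box. This is a single scalar input, and it must overcome a disturbance of almost equal strength acting in any direction. The system will circulate near a closed geodesic. The inertia is chosen so that the state after two laps is sensitive almost only to forces along the diagonal.

**Theorem 3.** *For $n\ge2$, $\kappa>1$ and $\theta\in(0,1)$, there is $K=K(n,\kappa,\theta)$ with the following property. For every input box, if*

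$$\min\{\rho,\ \overline C\nu^2/R\}\ge K,$$

*then a plant with scalar inertia that satisfies the given bounds holds the level $\theta R$ from a nonempty open set of initial states.*

*Proof*: We use only inputs on the diagonal, and rotations preserve scalar inertias and all norms. We may therefore assume that $a=e_1$.

*Step 1: the curve.* Take a long rectangle in the $(e_1,e_2)$-plane, with unit short sides parallel to $e_2$. For each $j=3,\dots,n$, insert in one long side a separate detour of unit size that runs along $e_j$, then $e_1$, then $-e_j$. Round all corners smoothly within their planes. The result is an embedded closed curve $\Gamma$, parametrized by arc length, of length $L$. Make the rectangle so long that

$$\int_0^L|e_1\cdot\Gamma'|\,dt>\theta L.\tag{8}$$

Start where $\Gamma'=e_1$, with normals $E_j=e_j$ for $j\ge2$. Transport them by $E_j'=-k_j\Gamma'$, where $k_j=\Gamma''\cdot E_j$. Each corner rotates the frame in the plane of that corner. The rotations in a detour cancel, and those of the rectangle make a full turn. So the frame is $L$-periodic.

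On the two straight pieces parallel to $e_j$, we have $E_j=\pm e_1$. Choose interior points $t_{j1},t_{j2}\in(0,L)$ of these two pieces.

*Step 2: the transverse oscillations.* Let $\delta_h\ge0$ be smooth, supported in $[-h,h]$, with integral $1$. For $A>0$, define the $L$-periodic envelopes

$$g_j(t)=1+A\,\delta_h(t-t_{j1})+A\,\delta_h(t-t_{j2}),\qquad 0\le t\le L,$$

and set

$$\omega_j=\frac{\pi}{\int_0^Lg_j^{-2}},\qquad\varphi_j(t)=\omega_j\int_0^tg_j^{-2},\qquad Q_j=\frac{\omega_j^2}{g_j^4}-\frac{g_j''}{g_j}.$$

Direct differentiation shows that the solutions of $Y_j''+Q_jY_j=0$ are

$$Y_j=g_j(\alpha_j\cos\varphi_j+\beta_j\sin\varphi_j).$$

They satisfy $Y_j(t+L)=-Y_j(t)$. Let $\mathcal J$ be the $(2n-1)$-dimensional space of vector fields $J=c\,\Gamma'+\sum_jY_jE_j$. Since $\Gamma$ is closed and $Y_jE_j$ changes sign after one lap,

$$\int_0^{2L}J\,dt=0\qquad(J\in\mathcal J).\tag{9}$$

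We claim that $A$ and $h$ can be chosen so that

$$I(J):=\int_0^{2L}\big(|e_1\cdot J|-\theta\|J\|\big)\,dt>0\qquad(J\in\mathcal J\setminus\{0\}).\tag{10}$$

By homogeneity, restrict $(c,\alpha,\beta)$ to the unit sphere. Fix $A$ and let $h\to0$. Then $\varphi_j(t)\to\pi t/L$ uniformly on $[0,2L]$. Within $h$ of $t_{ji}$, the field $J$ equals

$$\pm A\,\delta_h(t-t_{ji})(\alpha_j\cos\varphi_j+\beta_j\sin\varphi_j)\,e_1$$

plus a term bounded independently of $h$. The second lap is analogous. Thus $I$ converges uniformly on the sphere to

$$I_0+2A(1-\theta)\sum_{j=2}^n\sum_{i=1}^2\Big|\alpha_j\cos\frac{\pi t_{ji}}L+\beta_j\sin\frac{\pi t_{ji}}L\Big|,\tag{11}$$

where $I_0$ is the value of $I$ for $A=0$.

Since $0<|t_{j1}-t_{j2}|<L$, the sum vanishes only when $\alpha=\beta=0$. By (8), $I_0$ is positive on an open neighbourhood of those two points of the sphere. Outside this neighbourhood the sum has a positive minimum. Hence (11) is positive on the whole sphere for large $A$. Fixing such an $A$ and then a small $h$ proves (10).

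*Step 3: the inertia.* Near $\Gamma$, use coordinates $q=\Gamma(x)+\sum_jy_jE_j(x)$. The Euclidean metric is $(1-\sum_jk_jy_j)^2dx^2+\|dy\|^2$. In a thin tube, put

$$\mu=\frac{1-\sum_jQ_j(x)y_j^2}{\big(1-\sum_jk_j(x)y_j\big)^2}.$$

Since $\mu=1$ on $\Gamma$, a cutoff gives a smooth function on $\mathbb R^n$ that agrees with this formula near $\Gamma$, equals $1$ outside the tube, and satisfies $|\mu-1|\le(\kappa-1)/(\kappa+1)$. Near $\Gamma$, the kinetic energy of the inertia $\mu I$ is

$$\tfrac12\Big(1-\sum_jQ_j(x)y_j^2\Big)\dot x^2+\tfrac12\mu\|\dot y\|^2.\tag{12}$$

In particular, $x=t$, $y=0$ is an unforced motion.

*Step 4: the feedback.* Apply a force $\eta f$, where $\|f\|\le3$ and $\eta$ is small. Let $z=(\dot x-1,y,\dot y)$, and start with $x=0$ and $z=O(\eta)$. On $[0,2L+1]$, Gronwall's inequality gives $x-t=O(\eta)$ and $z=O(\eta)$. Lagrange's equations for (12) therefore read

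$$\ddot x=\eta f\cdot\Gamma'(t)+O(\eta^2),\qquad\ddot y_j+Q_j(t)y_j=\eta f\cdot E_j(t)+O(\eta^2).\tag{13}$$

Let $\Lambda f$ be the value of $z(2L)$ for the linear part of (13), with $\eta=1$ and $z(0)=0$. Without forcing, that linear system returns $z$ to its initial value at time $2L$. The coordinate $x$ reaches $2L$ at time $2L+O(\eta)$, and $\dot z=O(\eta)$. So the value of $z$ after two laps is

$$z^+=z+\eta\Lambda f+O(\eta^2),\tag{14}$$

uniformly in $f$. For the linear system started at zero, integration by parts gives

$$\int_0^{2L}J\cdot f\,dt=\Big[c(\dot x-1)+\sum_j(Y_j\dot y_j-Y_j'y_j)\Big]_{t=2L}.$$

As $J$ ranges over $\mathcal J$, the right-hand side ranges over all linear functionals of $\Lambda f$. By (9), $\Lambda$ annihilates constant forces.

Now define the symmetric convex sets

$$\mathcal A=\{\Lambda(we_1):w\in C_c^\infty(0,2L),\ |w|\le1\},\qquad\mathcal D=\{\Lambda\tilde d:\|\tilde d(\cdot)\|\le\theta\}.$$

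Their support functions are $\int|e_1\cdot J|$ and $\theta\int\|J\|$, respectively. By (10), the closure of $\mathcal D$ lies in the interior of $\mathcal A$. It therefore lies in the interior of a polytope $\mathcal P$ with finitely many vertices $\Lambda(w_ie_1)\in\mathcal A$.

If $z\in\eta\mathcal P$, write $z=\eta\sum_i\lambda_i\Lambda(w_ie_1)$ with convex weights $\lambda_i$. During the next two laps, apply

$$u=u_c-R\sum_i\lambda_iw_i(t)\,e_1,\qquad f=(u-d)/R.\tag{15}$$

This input lies on the diagonal of $\mathcal U$. If $\|d\|\le\theta R$, then $\|f\|\le3$, and (14) gives

$$z^+=-\eta\Lambda(d/R)+O(\eta^2)\in\eta\mathcal P$$

for all $\eta\le\eta_0(n,\kappa,\theta)$. The procedure can thus be repeated forever.

For small $\eta_0$, the motion stays in the tube with speed at most $2$. Also $u=u_c$ near every update time, so the input is continuous. Every state with $x$ slightly negative and $z$ sufficiently close to $0$ reaches $x=0$ with $z\in\eta\mathcal P$ under $u=u_c$. These states form the required open set.

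*Step 5: physical units.* Let $c_1=\sup\|\nabla\mu\|$, and let $c_2$ bound the norm of the points in the tube. Put

$$\ell=\frac{m_0c_1}{2\overline C},\qquad M(q)=m_0\,\mu(q/\ell)\,I.$$

By (3), this inertia satisfies the given bounds. With length unit $\ell$ and speed unit $\nu/2$, the plant is the system of Step 4 with

$$\eta=\frac{4R\ell}{m_0\nu^2}=\frac{2c_1R}{\overline C\nu^2}.$$

The motions above satisfy $\|\dot q\|\le\nu$ and $\|q\|\le\ell c_2\le\kappa c_1c_2\epsilon/(2\rho)$. It suffices to take $K=\max\{2c_1/\eta_0,\ \kappa c_1c_2/2\}$. ∎

**Remark 3.** The feedback (15) samples the state once every two laps and does not estimate the disturbance. It cancels the accumulated error, which requires only the integral inequality (10).

### 4.3 Full Pooling from Rest

The initial states in Theorem 3 are moving. If the inertia bounds are not fixed in advance, a neighbourhood of rest can be used instead.

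**Theorem 4.** *For $n\ge2$, every input box, all $\epsilon,\nu>0$ and every $\overline d<R$, there is a plant with $G=F=0$ that holds $\overline d$ from a neighbourhood of rest. It satisfies Property 1 with constants depending on these data.*

*Proof*: Replace $a$ by $-a$ if necessary, so that $a\cdot u_c\ge0$. Use orthonormal coordinates $q=(x,y)$ with $x=a\cdot q$. Put $\delta=(R-\overline d)/2$ and $f_0=a\cdot u_c+\delta>0$. For $|w|\le\delta/f_0$, the command

$$u^\circ=u_c+(a\cdot d+\delta+f_0w)\,a$$

lies in $\mathcal U$. It gives $f_x=f_0(1+w)$ and $\|f_y\|\le2R$.

We choose the inertia so that the constant force $f_0$ acts as a spring. Let $\Phi(z)=\frac12\sum_{j=1}^nj^2z_j^2$, and let $Y(z)$ be the stereographic projection of $z/\|z\|$ from the pole $e_2$. Then $(\Phi,Y)$ is a coordinate system on $\Omega=\mathbb R^n\setminus\{te_2:t\ge0\}$. The arc

$$z^\circ(t)=(\cos t,\cos2t,\dots,\cos nt)$$

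lies in $\Omega$, because $\cos t=0$ forces $\cos2t=-1$. Fix a compact neighbourhood $\mathcal N\subset\Omega$ of this arc. For $\ell,\lambda>0$, set

$$q=\Psi(z)=\ell\Big(\Phi(z^\circ(0))-\Phi(z),\ \lambda\big(Y(z)-Y(z^\circ(0))\big)\Big).$$

Define $M=\ell f_0(D\Psi\,D\Psi^\top)^{-1}$ on $\Psi(\mathcal N)$. Use a cutoff to extend it to a smooth positive definite matrix that is constant outside a compact set. On $\mathcal N$ the kinetic energy is $\frac12\ell f_0\|\dot z\|^2$, so

$$\ddot z=-(1+w)\nabla\Phi(z)+(\lambda/f_0)\,DY^\top f_y.\tag{16}$$

This equation does not involve $\ell$. With $w=\lambda=0$, it has the $2\pi$-periodic solution $z^\circ$, whose initial state corresponds to $q=\dot q=0$.

Let $\xi=z-z^\circ$. The linearization of (16) at $\lambda=0$ is $\ddot\xi_j+j^2\xi_j=-j^2w\cos jt$. Over one period, $\xi_j$ changes by $\frac j2\int w\sin2jt$, and $\dot\xi_j$ changes by $-\frac{j^2}2\int w(1+\cos2jt)$. Hence

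$$w(t)=\frac2\pi\sum_{j=1}^n\Big(\frac{\dot\xi_j(0)}{j^2}\cos2jt-\frac{\xi_j(0)}j\sin2jt\Big)$$

brings the linearized error to zero at time $2\pi$.

For (16), an initial error $\|(\xi,\dot\xi)\|\le\beta$ therefore remains $O(\beta+\lambda)$ during the period and ends as $O(\beta^2+\lambda)$. Choose $\beta$ and then $\lambda$ so small that $|w|\le\delta/f_0$, the motion stays in the interior of $\mathcal N$, and the final error is at most $\beta/2$. Finally, choose $\ell$ so small that these motions lie in a compact subset of $\operatorname{int}\mathcal K$. Lemma 2 completes the proof. ∎

## 5 Results and Discussion

### 5.1 Sharpness of the Bounds

**Corollary 1.** *Let $n\ge2$ and $G=F=0$.*

*(i) For every input box and all $\epsilon,\nu>0$, the supremum of the capability over all inertia matrices is $R$. For any fixed $\underline M<\overline M$, we have $D^*\to R$ as $\overline C\to\infty$.*

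*(ii) For symmetric limits and $\rho\le1/(32n\kappa)$, the excess $D^*-r$ lies between two positive multiples of $\min\{\overline C\nu^2,\rho(s-r)\}$, with factors depending only on $n$ and $\kappa$. If $s>r$ and $\epsilon=\nu\to0$ with the other data fixed, then*

$$D^*=r+(1+o(1))\,\overline C\nu^2.$$

*(iii) If $\mathcal U=[-r,r]^n$, then $D^*=r$ for every $\nu$ when $\overline C\le\underline M/(32n\kappa\epsilon)$, whereas $D^*\to\sqrt n\,r$ as $\overline C\to\infty$.*

*Proof*: Part (i) combines (4) with Theorem 3. The first claim of (ii) combines (5) with (6) for $\theta=1/2$. For the second, fix any $\theta<1$. Since $\rho$ is linear in $\epsilon=\nu$, the minimum in (6) equals $\overline C\nu^2$ for small $\nu$. Part (iii) follows from (i) and (ii) with $s=r$. ∎

### 5.2 Comparison With Related Studies

The estimate (1) cannot be read as a guarantee. For a constant inertia $mI$ with $G=F=0$, the term $u_{\min}$ of [1] tends to zero with $m$ when the other data are fixed. For symmetric limits, (1) then tends to $u^*\ge\sqrt n\,r$, while (4) limits the capability to $r$.

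The numerical entries of [1] are also affected. For the IIWA 14 robot, its Table 2 uses $u^*=227.6$ Nm, the norm of five limits of 100 Nm and two of 30 Nm. For $T=2.5$ s it reports $u_{\min}=78.2$ Nm and a tolerable disturbance of 140.8 Nm. By its definition, $u_{\min}\ge\overline G+\overline F\nu+\overline C\nu^2$ at the speed bound $\nu$ used to compute it. At that speed bound, (4) allows at most $30+78.2=108.2$ Nm for any controller.

As a ceiling over all frictionless plants, $u^*$ is exact for symmetric limits, since then $u^*=R$. For asymmetric limits the exact ceiling is $R$, and $R/u^*$ is unbounded as $u^-\to0$.

The weakest limit, used as the measure of authority in [4], is therefore not a universal barrier. Without gravity or friction, it is a true barrier for identical symmetric motors at small position tolerance. For unequal symmetric motors, some plant exceeds it at every tolerance.

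## 6 Conclusion

Without gravity or friction, the best disturbance rejection capability of an EL system lies between the weakest torque limit and half the diagonal of the input box. The upper end is approached by nearly constant scalar inertias with a large Coriolis bound. For symmetric limits and small position tolerance, the excess over the lower end has order $\min\{\overline C\nu^2,\rho(s-r)\}$.

The constructions assume exact knowledge of the model and state, and their sets of initial states may be small. The inertias satisfy the EL properties of [1], but we do not claim that they belong to serial manipulators. It remains open whether $R$ can be approached from rest with $\kappa$ fixed, and at which value of $\rho$ identical motors first begin to pool.

## Appendix A: Proofs for Lemmas and Theorem

### A.1 Proofs for Lemmas 1 and 2

*Lemma 1.* The force enters (2) additively. The remaining vector field has a Lipschitz constant $L_0$ on the unit neighbourhood of $\mathcal N$. While the second solution stays there, the distance $\Delta$ between the solutions satisfies $\Delta(t)\le\delta+L_0\int_0^t\Delta$. Hence $\Delta\le\delta e^{L_0P}$. For $\delta<e^{-L_0P}$, the second solution cannot leave that neighbourhood. ∎

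*Lemma 2.* At each multiple of $P$, restart the command $u^\circ$ from the measured state. Set $u^\circ=0$ for negative times, and apply

$$u(t)=\frac1\tau\int_{t-\tau}^tu^\circ.$$

This input is Lipschitz in time, and it lies in $\mathcal U$ by convexity. It involves $d$ only through its integral over a past interval. Integrating (2) expresses that integral through recorded states and inputs.

Over any interval, $\|\int(u-u^\circ)\|\le\tau\max_{v\in\mathcal U}\|v\|$. By Lemma 1, on each period the actual motion stays within $O(\tau)$ of the commanded motion from the same state, uniformly over periods and disturbances. For small $\tau$ it remains in $\mathcal K$ and ends in $\mathcal B$. Induction over the periods proves the claim. ∎

### A.2 Proof for Theorem 1

Fix an initial state, a controller and a time $T$ as in Definition 1. Let $W\le\nu$ be the supremum of $\|\dot q(t)\|$ over all $t\ge T$ and all admissible disturbances.

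*First bound in (4).* After reflecting a coordinate if necessary, $u_i^-=-r$ for some $i$. Under $d=-\overline de_i$, equation (2) gives

$$\dot p_i\ge\overline d-r-\overline G-\overline FW-\overline CW^2\qquad(t\ge T).$$

Since $p$ is bounded on $\mathcal K$,

$$\overline d\le r+\overline G+\overline FW+\overline CW^2.\tag{17}$$

*Second bound in (4).* Suppose that $\overline d=R+\overline F\nu+\delta$ with $\delta>0$. Consider the auxiliary system

$$\dot q=M^{-1}p,\qquad\dot p=C^\top\dot q-G(q)+u_c+w,\qquad\|w\|\le\delta.\tag{18}$$

We first show that some signal $w$ drives any given state out of $\mathcal K$.

Choose $\lambda>0$ with $\lambda\|p\|<\delta$ on $\mathcal K$. Under $w=\lambda p$, the vector field (18) has divergence $n\lambda$ in the variables $(q,p)$. The set $Z$ of states whose forward orbits remain in $\mathcal K$ is compact and forward invariant. The flow multiplies its volume by $e^{n\lambda t}$, so $Z$ has volume zero.

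The states reachable in unit time under (18) include an open set. To see this, add $t^2v_1+t^3v_2$ to the position trajectory for $w=0$, with small $v_1,v_2\in\mathbb R^n$, and solve (18) for $w$. We can therefore reach a state outside $Z$. If it lies in $\mathcal K$, continue with $w=\lambda p$ until the state is just outside $\mathcal K$.

In the actual plant, apply $d=0$ until time $T$. Let $w$ be such an escape signal, on a finite interval starting at $T$, for the state then reached. Put $g=u-u_c-F(\dot q)$ for $t\ge T$ and $g=0$ earlier. For $t\ge T$, define

$$d(t)=g(t-\tau)-w(t).$$

By causality, this determines $d$ successively on intervals of length $\tau$. At each stage the controller keeps the state in $\mathcal K$, so $\|g\|\le R+\overline F\nu$ and the next piece of $d$ is admissible.

The actual motion obeys (18) with the additional force $g(t)-g(t-\tau)$. The integral of this force from $T$ to any later time has norm at most $\tau\overline d$. By Lemma 1, applied to the frictionless plant, the actual motion leaves the closed set $\mathcal K$ when $\tau$ is small. This is a contradiction.

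*Bound (5).* We may assume that $\overline d>r$. Then $W>0$ by (17), so $B=s-r+\overline CW^2$ is positive.

Take any admissible disturbance, any $t_1\ge T$ and any joint $j$. By symmetry, assume that $p_j(t_1)\ge0$. Replace the disturbance after $t_1$ by $-\overline de_j$. The state at $t_1$ is unchanged, and afterwards

$$\dot p_j\ge\overline d-s-\overline CW^2\ge-B.$$

Let $\zeta=e_j^\top M(0)q$, so that $|\zeta|\le\overline M\epsilon$ on $\mathcal K$. Integrating $\dot M=C+C^\top$ along a segment gives $\|M(q)-M(0)\|\le2\overline C\epsilon$ there. Hence

$$\dot\zeta(t_1+t)\ge p_j(t_1)-2\overline C\epsilon W-Bt.$$

If the right-hand side is initially positive, integrate until it vanishes. Since $\zeta$ can increase by at most $2\overline M\epsilon$, in all cases

$$|p_j(t_1)|\le2\overline C\epsilon W+2\sqrt{B\overline M\epsilon}.$$

Use $\underline M\|\dot q\|\le\sqrt n\max_j|p_j|$ and take the supremum over times and disturbances:

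$$W\le2\sqrt n\,\rho W+2\sqrt{n\kappa B\epsilon/\underline M}.$$

Since $2\sqrt n\rho\le1/2$, this yields

$$\overline CW^2\le16n\kappa\rho\,(s-r+\overline CW^2).$$

Since $16n\kappa\rho\le1/2$, we obtain $\overline CW^2\le32n\kappa\rho(s-r)$. Together with $W\le\nu$ and (17), this proves (5). ∎
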